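# The Price of Unknown Marginals in Ill-Conditioned Gaussian Copula Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian graphical model on $p$ nodes, with bounded degree and non-vanishing partial correlations, can be learned from $O(\log p)$ samples however ill-conditioned it is. We determine what happens when each variable is observed through an unknown increasing transformation. If the latent correlation matrix has condition number at most $K$, existing analyses of rank correlations call for order $K^2\log p$ samples. We prove that the minimax sample complexity is of order
$$\log p+K^{2/5}(\log p)^{1/5}$$
for every fixed degree bound $d\ge7$ and edge strength $\kappa\le1/4$. The upper bound holds for all $d$ and $\kappa$ and takes polynomial time when they are fixed. It comes from a sequence of quadratic programs whose values contract towards a latent conditional variance. The lower bound applies to all estimators. We also show that, in any fixed dimension $p\ge8$, mutual information can be estimated consistently from $n$ samples if and only if $K=o(n^{5/2})$.

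**Keywords**: Condition number, Gaussian copula, Minimax sample complexity, Mutual information, Nonparanormal, Ranks.

## 1 Introduction

We study the recovery of a conditional independence graph from data with unknown marginal distributions. Let $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a $p\times p$ correlation matrix with inverse $\Theta$. We observe independent copies of
$$X=\big(f_1(Z_1),\dots,f_p(Z_p)\big),$$
where the $f_j$ are unknown, continuous and strictly increasing. This is the Gaussian copula, or nonparanormal, model. The variables $X_i$ and $X_j$ are independent given the rest exactly when $\Theta_{ij}=0$, so the task is to find the support of $\Theta$.

Much work supports the view that the unknown transformations are statistically free. Liu et al. (2009) introduced the model for high-dimensional graph estimation. Liu et al. (2012) and Xue and Zou (2012) showed that rank correlations estimate every entry of $\Sigma$ at the Gaussian rate $\sqrt{\log p/n}$, and Mai et al. (2023) developed the theory of normal scores. With bounded eigenvalues, rank correlations have been combined with nonconvex penalties (Sun et al., 2017) and used for confidence intervals (Barber and Kolar, 2018). For fixed $\Sigma$, the information bound is that of the Gaussian model with unknown scales (Klaassen and Wellner, 1997; Hoff et al., 2014).

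These guarantees deteriorate quickly under strong dependence. Suppose that $\max_j\Theta_{jj}\le K$. An entrywise error of $\sqrt{\log p/n}$ in $\Sigma$ can change a conditional variance by a relative amount of order $K\sqrt{\log p/n}$. The resulting requirement, $n\gtrsim K^2\log p$, is the best we can extract from published bounds. For Gaussian data, in contrast, Misra et al. (2020) showed that the sample size need not depend on $K$ at all, and Kelner et al. (2020) stressed that models as simple as a random walk are ill-conditioned. Singh and Póczos (2017) observed that some dependence on conditioning is unavoidable when mutual information is estimated from ranks. To our knowledge, the correct dependence was not known for either task.

This paper determines it. For fixed degree and edge strength, in the ranges stated in the abstract, the minimax sample size for graph recovery is
$$n^*\asymp\underbrace{\log p}_{\text{Gaussian rate}}+\underbrace{K^{2/5}(\log p)^{1/5}}_{\text{Price of unknown marginals}}.\tag{1.1}$$
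Thus the transformations are free if and only if $K=O(\log^2p)$. For a transformed random walk, where $K\asymp p$, our upper bound lowers the sufficient sample size from $p^2\log p$ to $p^{2/5}(\log p)^{1/5}$.

The exponent arises as follows. A rank locates a latent value only to within $n^{-1/2}$. However, observations with adjacent ranks share almost all of this error, so projecting out step functions of the ranks reduces it to order $1/n$. We construct two independent versions of what remains and take their inner product. This resolves variances down to $n^{-2}\cdot n^{-1/2}$. The steps in the response variable must be wider than the residual being measured, since otherwise they absorb it. We therefore narrow them in stages.

Several ingredients are classical. Fitting marginal transformations by least squares goes back to Breiman and Friedman (1985), removing a slowly varying nuisance by differencing to Rice (1984), and cross-products of replicates are standard for measurement error (Fuller, 1987). Our stagewise recursion has the form used for multi-stage convex relaxation by Zhang (2010) and Sun et al. (2017). The lower bound uses an ignorable coarsening (Heitjan and Rubin, 1991) and a Ramsey argument in the style of Moran et al. (1985).

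Section 2 describes the estimator and Section 3 states the upper and lower bounds. Section 4 treats mutual information, and Section 5 lists what remains open. The supplementary material contains all proofs.

**Notation**: We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. We put $x\wedge y=\min(x,y)$. The symbols $c_0,C_0$ denote positive absolute constants. The symbol $C$ denotes a quantity bounded by a fixed power of the parameter $b$ of Section 2. All three may change between occurrences.

## 2 A Sequential Rank Estimator

Graph recovery will be reduced to the following local problem. Take $m$ of the variables, relabelled $1,\dots,m$, and estimate
$$\tau=\operatorname{Var}(Z_1\mid Z_2,\dots,Z_m)$$
to relative accuracy $\delta\in(0,1)$. Let $b=\lceil(A_0m/\delta)^3\rceil$, where $A_0$ is a large absolute constant. One stage of the estimator takes $5n$ observations, an integer confidence parameter $1\le L\le n$, and an integer block length $h\ge b$. Put
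$$\zeta=\sqrt{L/n},\qquad W=\log(en/L).$$

**Two proxies.** The first $n$ observations form the *main sample*. Split the others into two pools of size $2n$. From each pool take an independent Poisson$(n)$ number of observations, declaring failure if the pool is too small. These are the two *reference samples*.

For $1\le r<n$, *gap* $r$ of variable $j$ is the interval between its $r$th and $(r+1)$th smallest values in the main sample. Let $s_{jr}\in\{0,1\}^n$ indicate the main observations whose rank in variable $j$ exceeds $r$. Call the gap *central* if $n/b\le r\le n-n/b$. Set $\gamma_r=1/\phi(\Phi^{-1}(r/n))$ for central gaps and $\gamma_r=0$ otherwise. Let $N_{jr}$ count the observations of the first reference sample that fall in the gap, and define
$$\mathbf y_j=\frac1n\sum_{r=1}^{n-1}\gamma_r\,(N_{jr}\wedge12W)\,s_{jr},\qquad \mathbf Y=(\mathbf y_1,\dots,\mathbf y_m)\in\mathbb R^{n\times m}.$$
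The second reference sample defines $\mathbf Y'$ in the same way.

**A projection.** Let $b_1=h$ and $b_j=b$ for $j\ge2$. For each variable $j$, divide the main sample into *blocks* of $b_j$ consecutive ranks, the last possibly shorter. A *pattern* $D=(D_1,\dots,D_m)$ selects for each $j$ a set $D_j$ of at most
$$q_j=\Big\lfloor\frac{2L}{W}\wedge\frac{n}{b\,b_j}\Big\rfloor$$
blocks. Patterns protect against unusually long gaps.

An observation is *discarded* if, in some variable, it lies in a selected block or has one of the $\lfloor n/b\rfloor$ lowest or highest ranks. Let $P_D$ be the orthogonal projection onto the vectors in $\mathbb R^n$ that vanish on discarded observations and sum to zero on every block of every variable.

**A quadratic program.** Write $\|v\|_h^2=\sum_j(b_jv_j/n)^2$ and let $\lambda=b^{A_1}\zeta$, where $A_1$ is a large absolute constant. The one-stage estimate is
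$$\widehat\tau(h,L)=\min_D\ \inf_{v\in\mathbb R^m:\,v_1=1}\Big\{\frac1n\langle P_D\mathbf Yv,\,P_D\mathbf Y'v\rangle+\lambda\|v\|_h^2\Big\},\tag{2.1}$$
replaced by zero if it is negative.

Let $\mathcal H=\{b,2b,4b,\dots\}$, ending at the first element that is at least $bn$. For $t\ge0$, let $h(t)$ be the smallest element of $\mathcal H$ that is at least $bn(1\wedge\sqrt{2t})$.

**Algorithm 1** Sequential estimation of a latent conditional variance.

**Input**: $10n$ observations, accuracy $\delta$, confidence parameter $L$.

**Step 1**: Set $\widehat\tau^{(0)}=1$, $T=\lceil2\log_2n\rceil$ and $L_1=L+\lceil\log n\rceil$.

**Step 2**: On the first $5n$ observations, compute
$$\widehat\tau^{(\ell)}=\widehat\tau\big(h(\widehat\tau^{(\ell-1)}),L_1\big),\qquad\ell=1,\dots,T.$$

**Step 3**: On the other $5n$ observations, compute and return $\widehat\tau=\widehat\tau\big(h(\widehat\tau^{(T)}),L\big)$.

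The algorithm uses only ranks and does not need to know $K$. When $n\ge2L$, a stage has at most $e^{4mL}$ patterns (see the proof of Lemma A.4). Each requires one projection and one quadratic minimization.

## 3 Theoretical Results

We first define the model class, and then give matching upper and lower bounds over it.

### 3.1 Assumptions

**Assumption 3.1** (Degree and Edge Strength). The graph of $\Theta$ has maximum degree at most $d$, and $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge.

This is the setting of Wang et al. (2010) and Misra et al. (2020). For Gaussian data it suffices on its own.

**Assumption 3.2** (Conditioning). We have $\max_j\Theta_{jj}\le K$.

This is weaker than a bound of $K$ on the condition number, because $\Theta_{jj}\le1/\lambda_{\min}(\Sigma)$ and $\lambda_{\max}(\Sigma)\ge1$. It passes to every subset of the variables, because $1/\Theta_{jj}$ is the variance of $Z_j$ given all the others.

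Let $n^*(p,d,\kappa,K)$ be the smallest sample size at which some estimator recovers the graph with probability at least $0.9$, for every $\Sigma$ satisfying both assumptions and all $f_1,\dots,f_p$.

### 3.2 Main Theory

We begin with a single stage.

**Proposition 3.3** (One-stage Estimator). Suppose that Assumption 3.2 holds and $n\ge CL$. For each fixed $h\ge b$, with probability at least $1-Ce^{-L}$,
$$\widehat\tau(h,L)\le\Big(1+\frac\delta2\Big)\tau+C\zeta\,\frac{K\tau+h^2}{n^2}.$$
If $h\ge bn\sqrt\tau$, then on the same event $\widehat\tau(h,L)\ge(1-\delta/2)\tau$.

*Proof.* See Appendix A. □

The block length must therefore be at least of order $n\sqrt\tau$, but an overly large one inflates the estimate. Iteration finds a suitable length.

**Theorem 3.4** (Contraction and Resolution). Suppose that Assumption 3.2 holds and $n\ge CL$. With probability at least $1-Ce^{-L}$, the iterates of Algorithm 1 satisfy
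$$\frac\tau2\le\widehat\tau^{(\ell)}\le\underbrace{\Big(1+\delta+\frac K{2n^2}\Big)\tau}_{\text{Floor}}+\underbrace{\frac12\widehat\tau^{(\ell-1)}}_{\text{Contraction}},\qquad1\le\ell\le T,$$
and its output satisfies
$$\Big|\frac{\widehat\tau}\tau-1\Big|\le\delta+\frac{CK\sqrt L}{n^{5/2}}.$$

*Proof.* See Appendix A. □

To estimate the graph, run Algorithm 1 with $\delta=\kappa^2/20$ for every node $i$ and every set $S\not\ni i$ with $|S|\le d$. This gives an estimate $\widehat\tau_{i,S}$ of $\operatorname{Var}(Z_i\mid Z_S)$. Declare the neighborhood of $i$ to be a smallest such set with
$$\widehat\tau_{i,S}\le(1+\kappa^2/3)\min_{S'}\widehat\tau_{i,S'}.\tag{3.1}$$

**Theorem 3.5** (Graph Recovery). Let $p\ge2$ and $d\ge1$, and suppose that Assumptions 3.1 and 3.2 hold. With $L=\lceil C_0(d\log p+\log(2d/\kappa))\rceil$, rule (3.1) recovers the graph with probability at least $1-1/(10p)$ from
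$$(2d/\kappa)^{C_0}\big\{\log p+K^{2/5}(\log p)^{1/5}\big\}$$
observations. For fixed $d$ and $\kappa$, it uses a number of arithmetic operations polynomial in $p$ and the sample size.

*Proof.* See Appendix A. □

No estimator has a better dependence on $p$ and $K$, whether or not it is based on ranks.

**Theorem 3.6** (Lower Bound). Let $p\ge8$, $d\ge7$, $\kappa\le1/4$ and $K\ge10$. Then
$$n^*(p,d,\kappa,K)\ge c_0\Big\{\frac{\log p}{\kappa^2}+K^{2/5}\Big(\frac{\log p}{\kappa^2}\Big)^{1/5}\Big\}.$$
The bound still holds if $\Sigma$ is required to have condition number at most $K$.

*Proof.* See Appendix B. □

Theorems 3.5 and 3.6 together prove (1.1), with no logarithmic gap. The conclusion is the same whether $K$ bounds $\max_j\Theta_{jj}$, $1/\lambda_{\min}(\Sigma)$ or the condition number.

## 4 Extension to Mutual Information

The mutual information among the coordinates of $X$ is $I(X)=-\frac12\log\det\Sigma$. For Gaussian data, log-determinants can be estimated with an error whose law does not depend on the covariance matrix (Cai et al., 2015). For nonparanormal data in fixed dimension, the mean squared error bound of Singh and Póczos (2017) is of order $1/(n\lambda_{\min}^2(\Sigma))$. This gives consistency when $\lambda_{\min}(\Sigma)\gg n^{-1/2}$. The true threshold is $n^{-5/2}$.

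**Theorem 4.1** (Consistency Threshold). Fix $p\ge8$ and a sequence $K_n\ge1$. There are estimators $\widehat I_n$ such that $\widehat I_n-I(X)\to0$ in probability, uniformly over nonparanormal models with $\lambda_{\min}(\Sigma)\ge1/K_n$, if and only if $K_n=o(n^{5/2})$.

*Proof.* See Appendix C. □

## 5 Conclusion and Discussions

Unknown marginals make the condition number matter for graph recovery, and (1.1) gives the exact order of its effect. Three questions remain open. Our upper bound is polynomial in $d$ and $1/\kappa$, but it does not match the lower bound in these parameters. The lower bound needs degree seven, so smaller degrees may allow a smaller exponent of $K$. Finally, the exponent of $p$ in the running time grows with $d$.

# Supplementary Material

Appendices A, B and C prove the upper bounds, the lower bound and Theorem 4.1. Appendix D contains the concentration inequalities, and Appendix E reduces general estimators to rank-based ones.

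## A Upper Bounds

Let $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_m)\in\mathbb R^{n\times m}$ hold the latent values of the main sample. Let $\Omega$ be the inverse correlation matrix of the $m$ variables. Put $v^*=\tau\Omega e_1$ and $\xi=\mathbf Zv^*$. Then $v_1^*=1$, and $\xi\sim\mathcal N(0,\tau I_n)$ is independent of $\mathbf z_2,\dots,\mathbf z_m$. Since $\Omega_{1j}^2\le\Omega_{11}\Omega_{jj}$ and $\Omega_{11}=1/\tau$,
$$(v_j^*)^2\le K\tau\quad\text{for all }j,\qquad\text{and in particular}\quad K\tau\ge1.\tag{A.1}$$

A pool is too small with probability at most $e^{-n/3}\le e^{-L}$, so we may treat the pools as unlimited. Given $\mathbf Z$, the matrices $\mathbf Y$ and $\mathbf Y'$ are then independent, with a common mean $\bar{\mathbf Y}=(\bar{\mathbf y}_1,\dots,\bar{\mathbf y}_m)$.

Throughout, $n\ge CL$ and $\theta=\delta/10$. Since $W=1+2\log(1/\zeta)$, we have $W\ge1$ and
$$W^3\zeta\le C_0.\tag{A.2}$$

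### A.1 Proofs of Proposition 3.3, Theorems 3.4 and 3.5

*Proof of Proposition 3.3.* Work on the events of Lemmas A.2, A.4 and A.5. The constants in the lemmas do not depend on $A_1$. Let $Q(D,v)$ be the objective in (2.1), and let $D^*$ be the pattern of Lemma A.3. We use
$$(1-\theta)\|x\|^2-\theta^{-1}\|y\|^2\le\|x+y\|^2\le(1+\theta)\|x\|^2+2\theta^{-1}\|y\|^2.$$

Lemmas A.4, A.3 and A.5, applied in that order, give
$$Q(D^*,v^*)\le\frac{1+\theta}n\|P_{D^*}\bar{\mathbf Y}v^*\|^2+(\lambda+C\zeta)\|v^*\|_h^2\le(1+\theta)^3\tau+(\lambda+C\zeta)\|v^*\|_h^2.$$
By (A.1), $\|v^*\|_h^2\le(h^2+mb^2K\tau)/n^2$. Since $(1+\theta)^3\le1+\delta/2$, the upper bound follows.

Now suppose that $h\ge bn\sqrt\tau$. Take any pattern $D$ and any $v$ with $v_1=1$. Let $P_{D\cup D^*}$ be the projection that discards the blocks of both patterns. Its range lies in the ranges of $P_D$ and $P_{D^*}$. Lemmas A.3 and A.5 therefore give
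$$\|P_D\bar{\mathbf Y}v\|^2\ge\|P_{D\cup D^*}\bar{\mathbf Y}v\|^2\ge(1-\theta)^2n\tau-Cn\zeta^2\|v\|_h^2.$$
By Lemma A.4, $Q(D,v)\ge(1-\theta)^3\tau+(\lambda-C\zeta)\|v\|_h^2$. For $A_1$ large enough, this is at least $(1-\delta/2)\tau$. □

*Proof of Theorem 3.4.* If $t\ge\tau/2$, then $h(t)\ge bn\sqrt\tau$, because $\tau\le1$. Also $h(t)^2\le b^2+8b^2n^2t$. Using $K\tau\ge1$, the conclusion of Proposition 3.3 at $h=h(t)$ implies
$$\Big(1-\frac\delta2\Big)\tau\le\widehat\tau(h(t),L)\le\Big(1+\frac\delta2\Big)\tau+C_1\sqrt{\frac Ln}\Big(\frac{K\tau}{n^2}+t\Big),\tag{A.3}$$
where $C_1$ is a fixed power of $b$. After enlarging the constant in the hypothesis $n\ge CL$, the proposition applies with $L_1$ in place of $L$, and $C_1\sqrt{L_1/n}\le\delta/8$.

We have $|\mathcal H|\le2+\log_2n$. So with probability at least $1-Ce^{-L}$, the proposition holds with parameter $L_1$ for all $h\in\mathcal H$ at once. Induction on $\ell$, using (A.3), gives the contraction inequality. Summing the geometric series and using $2^{-T}\le n^{-2}\le K\tau/n^2$, we get
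$$\tau/2\le\widehat\tau^{(T)}\le4\tau+2K\tau/n^2.$$

Step 3 uses fresh data, so we may condition on $\widehat\tau^{(T)}$ and apply (A.3) once more. This yields
$$1-\frac\delta2\le\frac{\widehat\tau}\tau\le1+\frac\delta2+4C_1\zeta+\frac{3C_1\zeta K}{n^2},$$
and $4C_1\zeta\le\delta/2$. □

*Proof of Theorem 3.5.* There are at most $p^{d+1}$ pairs $(i,S)$, and every $C$ is at most a fixed power of $2d/\kappa$. Apply Theorem 3.4 with a union bound. At the stated sample size, with probability at least $1-1/(10p)$, every $\widehat\tau_{i,S}$ has relative error at most $\kappa^2/10$.

If $S$ contains all neighbors of $i$, then $\operatorname{Var}(Z_i\mid Z_S)=1/\Theta_{ii}$. If $S$ omits a neighbor $j$, then, as in Kelner et al. (2020),
$$\operatorname{Var}(Z_i\mid Z_S)\ge\operatorname{Var}(Z_i\mid Z_k,\,k\ne i,j)=\frac1{\Theta_{ii}-\Theta_{ij}^2/\Theta_{jj}}\ge\frac{1+\kappa^2}{\Theta_{ii}}.$$
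For $0<\kappa\le1$,
$$\frac{1+\kappa^2/10}{1-\kappa^2/10}\le1+\frac{\kappa^2}3<(1+\kappa^2)\frac{1-\kappa^2/10}{1+\kappa^2/10}.$$
Hence (3.1) holds exactly for the sets that contain the neighborhood of $i$. The smallest of these is the neighborhood itself.

Each stage has at most $e^{4(d+1)L_1}$ patterns. This is polynomial in $p$ and $n$ for fixed $d$ and $\kappa$. □

### A.2 Technical Lemmas

For a block $B$ of variable $j$, write $r\sqsubset B$ if gap $r$ is central and the ranks $r$ and $r+1$ both belong to $B$.

**Lemma A.1** (Projected Steps). For every pattern $D$, variable $j$ and $a\in\mathbb R^{n-1}$,
$$\Big\|P_D\sum_ra_rs_{jr}\Big\|^2\le b_j\sum_{B\notin D_j}\Big(\sum_{r\sqsubset B}|a_r|\Big)^2\le b_j^2\|a\|^2.$$

*Proof.* The kernel of $P_D$ is spanned by the block indicators and the vectors $e_i$ of discarded observations. It contains $\mathbf 1$. It also contains every non-central $s_{jr}$, since either $s_{jr}$ or $\mathbf 1-s_{jr}$ is supported on discarded observations.

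On a block $B$, the sum over central gaps differs from a constant by at most $\sum_{r\sqsubset B}|a_r|$. Subtracting these constants and zeroing the blocks in $D_j$ does not change its projection. This gives the first inequality. The second follows from Cauchy–Schwarz. □

Let $U_{j,(r)}$ be the $r$th smallest entry of $\Phi(\mathbf z_j)$, and let $\mu_{jr}=n(U_{j,(r+1)}-U_{j,(r)})$. Given $\mathbf Z$ and for fixed $j$, the counts $N_{jr}$ are independent Poisson variables with means $\mu_{jr}$. Call a gap *wide* if $\mu_{jr}>6W$.

**Lemma A.2** (Spacings). With probability at least $1-Ce^{-L}$, the following hold for every $j$.

1. Every $u\in[U_{j,(r)},U_{j,(r+1)}]$ satisfies $|u-r/n|\le\zeta$.
2. We have $\sum_{r\text{ wide}}\mu_{jr}\le12L$. In particular, at most $2L/W$ gaps are wide.
3. We have $\sum_r(\mu_{jr}\wedge6W)^2\le C_0n$.

*Proof.* Part 1 is the Dvoretzky–Kiefer–Wolfowitz inequality.

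For fixed $j$, the vector $(\mu_{jr})_r$ has the law of $(nE_r/\sum_{k=0}^nE_k)_r$, where the $E_k$ are independent standard exponentials. The denominator is at least $n/2$ except with probability $e^{-n/6}$. In that case $\mu_{jr}\le2E_r$.

Next,
$$\mathbb E\exp\big(\tfrac12E_r1\{E_r>3W\}\big)\le1+2e^{-3W/2}\le1+L/n.$$
By Markov's inequality, $\sum_rE_r1\{E_r>3W\}\le6L$ except with probability $e^{-2L}$. This proves part 2.

By Hoeffding's inequality, $\sum_r(E_r\wedge3W)^2\le2n+9W^2\zeta n$ except with probability $e^{-L}$. Part 3 follows from (A.2). □

**Lemma A.3** (Bias). On the event of Lemma A.2, there is a pattern $D^*$ such that
$$\|P_{D^*}(\bar{\mathbf Y}-\mathbf Z)v\|^2\le Cn\zeta^2\|v\|_h^2\qquad\text{for all }v.$$

*Proof.* Fix $j$ and drop it from $\mu_{jr}$ and $N_{jr}$. Let $\Delta_r$ be the length of gap $r$ on the latent scale. Up to a multiple of $\mathbf 1$,
$$n(\bar{\mathbf y}_j-\mathbf z_j)=\sum_ra_rs_{jr},\qquad a_r=\gamma_r\,\mathbb E(N_r\wedge12W\mid\mathbf Z)-n\Delta_r.$$

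The function $(\Phi^{-1})'=1/\phi(\Phi^{-1})$ is at most $4b$ and is $8b^2$-Lipschitz on $[1/(2b),1-1/(2b)]$. Both bounds follow from $\phi(z)\ge\max(|z|,1/2)\Phi(-|z|)$. Since $\zeta\le1/(2b)$, the mean value theorem and Lemma A.2(1) give $|n\Delta_r-\gamma_r\mu_r|\le8b^2\zeta\mu_r$ for central $r$.

If $N$ is Poisson with mean $\mu$, then
$$0\le\mu-\mathbb E(N\wedge12W)\le\mathbb E[N1\{N>12W\}]=\mu\,\mathbb P(N+1>12W).$$
For $\mu\le6W$, the last probability is at most $e^{1-12W+(e-1)\mu}\le e^{1-W}=\zeta^2$. Hence, for central $r$,
$$|a_r|\le C\zeta(\mu_r\wedge6W)+C\mu_r1\{r\text{ wide}\}.$$

Let $\omega_B$ be the sum of $\mu_r$ over the wide gaps $r\sqsubset B$. Let $D_j^*$ consist of the $q_j$ blocks with the largest $\omega_B$. If $q_j=\lfloor2L/W\rfloor$, all remaining blocks have $\omega_B=0$. Otherwise $q_j+1>n/(b\,b_j)$, and they have $\omega_B\le12L/(q_j+1)\le12b\,b_j\zeta^2$. In both cases,
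$$\sum_{B\notin D_j^*}\omega_B^2\le144\,L\,b\,b_j\zeta^2\le Cb_jn\zeta^2.$$

Lemma A.1, Cauchy–Schwarz and Lemma A.2(3) now give
$$n^2\|P_{D^*}(\bar{\mathbf y}_j-\mathbf z_j)\|^2\le Cb_j^2\zeta^2\sum_r(\mu_r\wedge6W)^2+Cb_j\sum_{B\notin D_j^*}\omega_B^2\le Cb_j^2n\zeta^2.$$
Summing over $j$ with weights $v_j$, and applying Cauchy–Schwarz again, proves the lemma. □

**Lemma A.4** (Noise). Given any $\mathbf Z$ in the event of Lemma A.2, the following holds with probability at least $1-C_0e^{-L}$. For all patterns $D$ and all $v$,
$$\Big|\langle P_D\mathbf Yv,P_D\mathbf Y'v\rangle-\|P_D\bar{\mathbf Y}v\|^2\Big|\le\theta\|P_D\bar{\mathbf Y}v\|^2+Cn\zeta\|v\|_h^2.$$

*Proof.* Put $x=2L/W\le n$. Each $D_j$ has at most $(en/x)^x\le\exp\{x(W+\log W)\}\le e^{4L}$ possible values. So there are at most $e^{4mL}$ patterns. Fix one, write $P=P_D$, and let $t=7mL<n$.

Let $\eta_j\in\mathbb R^{n-1}$ be the vector of truncated counts $N_{jr}\wedge12W$, centered given $\mathbf Z$. Define $\eta_j'$ from the second reference sample. By Lemma A.1,
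$$P(\mathbf y_j-\bar{\mathbf y}_j)=F_j\eta_j,\qquad P(\mathbf y_j'-\bar{\mathbf y}_j)=F_j\eta_j',\qquad\|F_j\|\le Cb_j/n,$$
where the matrix $F_j$ is determined by $\mathbf Z$ and $D$. The entries of $\eta_j$ are independent and bounded by $12W$. Their variances satisfy $\sigma_r^2\le\mu_{jr}\wedge(12W)^2$. By Lemma A.2 and (A.2),
$$\sum_r\sigma_r^4\le C_0n+(2L/W)(12W)^4\le C_0n.$$

*Linear terms.* Take an orthonormal basis of the column space of $P\bar{\mathbf Y}$, which has at most $m$ elements. For each basis vector $u$ and each $j$, Hoeffding's inequality gives $|\langle u,F_j\eta_j\rangle|\le CW\sqrt t\,b_j/n$, except with probability $2e^{-t}$. Hence, for all $v$,
$$|\langle P\bar{\mathbf Y}v,P(\mathbf Y-\bar{\mathbf Y})v\rangle|\le CW\sqrt L\,\|v\|_h\|P\bar{\mathbf Y}v\|\le\frac\theta2\|P\bar{\mathbf Y}v\|^2+Cn\zeta\|v\|_h^2.$$
The last step uses $W^2L=W^2\zeta^2n\le C_0n\zeta$. The same bound holds for $\mathbf Y'$.

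*Bilinear terms.* For every pair $j,k$, the vectors $\eta_j$ and $\eta_k'$ are independent. By Lemma D.1 and (A.2), except with probability $4e^{-t}$,
$$|\langle F_j\eta_j,F_k\eta_k'\rangle|\le C\frac{b_jb_k}{n^2}\big(\sqrt{nt}+W^{5/2}t\big)\le Cn\zeta\,\frac{b_jb_k}{n^2}.$$
Thus $|\langle P(\mathbf Y-\bar{\mathbf Y})v,P(\mathbf Y'-\bar{\mathbf Y})v\rangle|\le Cn\zeta\|v\|_h^2$ for all $v$.

The total failure probability over all patterns is at most $C_0m^2e^{4mL-t}\le C_0e^{-L}$. □

The projection depends on $\xi$ through the ranks of $\mathbf z_1$. The last lemma shows that it nevertheless removes little of $\xi$ when the response blocks are long enough.

**Lemma A.5** (Signal). Fix $h\ge b$. With probability at least $1-C_0e^{-L}$, we have $\|\xi\|^2\le(1+\theta)n\tau$. If $h\ge bn\sqrt\tau$, then on the same event
$$\|P_{D\cup D'}\mathbf Zv\|^2\ge(1-\theta)n\tau$$
for all patterns $D,D'$ and all $v$ with $v_1=1$.

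*Proof.* By chi-square concentration, $\|\xi\|^2$ lies within a factor $1\pm\theta/2$ of $n\tau$, except with probability $2e^{-L}$. Assume from now on that $h\ge bn\sqrt\tau$. Write $\mathbf z_1=M+\xi$, where $M\in\operatorname{span}(\mathbf z_2,\dots,\mathbf z_m)$.

*Few observations cross a block boundary.* The block indicators of variable 1 lie in the span of $\mathbf 1$ and the vectors $1\{\mathbf z_1>c\}$. Here $c$ runs over a set of thresholds of size at most
$$\frac nh\le\frac nb\wedge\frac1{b\sqrt\tau}.$$
Say that observation $i$ *crosses* if $1\{Z_{i1}>c\}\ne1\{M_i>c\}$ for one of these thresholds. Then $|Z_{i1}-c|\le|\xi_i|$.

At most $2n/b$ observations have $|\xi_i|>\sqrt{b\tau}$. For the other crossing observations, $Z_{i1}$ lies in a union of at most $n/b$ intervals of total length at most $2/\sqrt b$. Such a set has Gaussian measure at most $1/\sqrt b$. Unions of at most $n/b$ intervals have VC dimension at most $2n/b$. By the VC inequality, except with probability $e^{-L}$, at most $C_0n/\sqrt b$ observations cross.

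*A dictionary independent of $\xi$.* Let $\mathcal D$ consist of:

- the vectors $e_1,\dots,e_n$;
- the vectors $1\{M>c\}$ for all $c\in\mathbb R$;
- the block indicators of variables $2,\dots,m$;
- the vectors $\mathbf z_2,\dots,\mathbf z_m$.

It has at most $4mn$ elements and is determined by $\mathbf z_2,\dots,\mathbf z_m$.

Two patterns together discard at most $4mn/b$ observations. For each block threshold $c$, the vectors $1\{\mathbf z_1>c\}$ and $1\{M>c\}$ differ only on crossing observations. Therefore
$$\ker P_{D\cup D'}+\operatorname{span}(\mathbf z_2,\dots,\mathbf z_m)\subseteq V,$$
where $V$ is spanned by at most $k=\lceil C_0mn/\sqrt b\rceil$ elements of $\mathcal D$.

There are at most $(4emn/k)^k$ such spans. Given $\mathcal D$, the squared norm of the projection of $\xi/\sqrt\tau$ onto each is chi-square with at most $k$ degrees of freedom. Except with probability $e^{-L}$, all of these are at most
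$$C_0\big(mn\log b/\sqrt b+L\big)\le\theta n/2,$$
by the choice of $b$. Finally, $\mathbf Zv-\xi\in V$ whenever $v_1=1$. So
$$\|P_{D\cup D'}\mathbf Zv\|^2\ge\operatorname{dist}(\xi,V)^2\ge(1-\theta)n\tau.\qquad\square$$

## B Lower Bound

Let $a=(1,1,1,1)^{\mathrm T}/2$ and $\Pi=I_4-aa^{\mathrm T}$. For $\varepsilon>0$ and $0\le\rho\le1/2$, let $P_\rho$ be the law on $\mathbb R^8$ of
$$(\Pi G+\varepsilon\xi a,\ \ \Pi G'+\varepsilon\xi'a).\tag{B.1}$$
Here $G$, $G'$ and $(\xi,\xi')$ are independent, $G,G'\sim\mathcal N(0,I_4)$, and $\xi,\xi'$ are now scalar standard normals with correlation $\rho$. Each group of four variables nearly sums to zero, and $\rho$ is the correlation between the two small sums. Let $R_\rho$ be the law of the coordinatewise ranks of $n$ independent draws from $P_\rho$.

### B.1 Proof of Theorem 3.6

Take $\varepsilon^2=2/K$ and $\rho\in\{0,2\kappa\}$. Put $\Lambda=1/\{\varepsilon^2(1-\rho^2)\}\ge5$. The precision matrix of $P_\rho$ has diagonal entries $(\Lambda+3)/4$. Its off-diagonal entries are $(\Lambda-1)/4$ within a group and $-\rho\Lambda/4$ between groups.

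The graph is thus two disjoint four-cliques when $\rho=0$, and one eight-clique when $\rho=2\kappa$. Every edge has normalized strength at least $\kappa$. The covariance matrix has constant diagonal $(3+\varepsilon^2)/4$, and its eigenvalues are $1$ and $\varepsilon^2(1\pm\rho)$.

Form $\lfloor p/8\rfloor$ independent copies of (B.1), each with its own $\rho$ drawn uniformly from $\{0,2\kappa\}$. Standardize them and add independent standard normals to reach dimension $p$. Every resulting correlation matrix satisfies Assumption 3.1 and has condition number at most $2/\varepsilon^2=K$. Its graph determines all the values of $\rho$.

By data processing, $\mathrm{KL}(R_\rho\|R_0)\le-\frac n2\log(1-\rho^2)\le n\rho^2$. Together with Lemma B.1, this gives
$$\mathrm{KL}(R_{2\kappa}\|R_0)\le C_0\kappa^2\big(n\wedge n^5K^{-2}\big).$$
If $n$ is below the bound of the theorem and $c_0$ is small enough, the right side is at most $\frac14\log p$.

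The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). So the Bayes error for one copy is at least $p^{-1/4}/4$. The copies are independent, and $\lfloor p/8\rfloor\ge p^{1/4}/2$ for $p\ge8$. Any rank-based estimator therefore succeeds with average probability at most
$$\big(1-p^{-1/4}/4\big)^{\lfloor p/8\rfloor}\le e^{-1/8}<0.89.$$
By Lemma E.1 with $\eta=0.01$, an arbitrary estimator has average success probability below $0.9$ for some $f_1,\dots,f_p$. □

### B.2 Technical Lemmas

Let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal under $\mathcal N(0,1)$.

**Lemma B.1** (Information in the Ranks). We have $\mathrm{KL}(R_\rho\|R_0)\le C_0\rho^2n^5\varepsilon^4$.

*Proof.* We reveal more than the ranks, in a way that makes the likelihood factorize.

*Step 1: boxes.* For each of the eight coordinates, draw an independent shift $u_j$ uniformly from $[0,1/n)$. The grid intervals of level $k\ge0$ are
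$$u_j+2^{-k}n^{-1}[l,l+1),\qquad l\in\mathbb Z.$$
For observation $i$ and coordinate $j$, let $J_{ij}$ be the largest grid interval that contains this observation and no other. Put $B_i=\prod_jJ_{ij}$. For fixed $j$ the intervals $J_{ij}$ are disjoint, so the boxes determine the ranks.

Moving the observations within their boxes leaves all the boxes unchanged. Indeed, each $J_{ij}$ still contains exactly one observation. If $J_{ij}$ has positive level, its parent originally contained another observation $i'$. The interval $J_{i'j}$ meets this parent and cannot contain it, so it lies inside it. The parent therefore still contains observation $i'$ after the move.

It follows that, given the shifts, an attainable configuration $(B_1,\dots,B_n)$ has probability $\prod_iP_\rho(B_i)$. By data processing and exchangeability,
$$\mathrm{KL}(R_\rho\|R_0)\le n\,\mathbb E_\rho\log\frac{P_\rho(B_1)}{P_0(B_1)}.$$

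Condition on the shifts and on observations $2,\dots,n$. In each coordinate, the maximal grid intervals avoiding these observations partition the line up to a null set. Their products form partitions $\mathcal P$ and $\mathcal P'$ of $\mathbb R^4$, one for each group. The box $B_1$ is the cell of $\mathcal P\times\mathcal P'$ containing the first observation. Since Kullback–Leibler divergence is at most chi-square divergence,
$$\mathrm{KL}(R_\rho\|R_0)\le n\,\mathbb E_\rho\sum_{B\in\mathcal P,\,B'\in\mathcal P'}\frac{\{P_\rho(B\times B')-P_0(B\times B')\}^2}{P_0(B\times B')}.\tag{B.2}$$

*Step 2: separating the groups.* Let $c_t(B)=\mathbb E[H_t(\xi)1\{\Pi G+\varepsilon\xi a\in B\}]$. Since $\mathbb EH_s(\xi)H_t(\xi')=\rho^t1\{s=t\}$,
$$P_\rho(B\times B')=\sum_{t\ge0}\rho^tc_t(B)c_t(B').$$
By Cauchy–Schwarz, the sum in (B.2) is at most $\chi(\mathcal P)\chi(\mathcal P')$, where
$$\chi(\mathcal P)=\sum_{t\ge1}\rho^t\sum_{B\in\mathcal P}\frac{c_t(B)^2}{c_0(B)}.$$
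Let $\mathcal F$ be generated by the pairs $(\xi_i,\xi_i')$ of observations $i\ge2$. Given $\mathcal F$, the two partitions are independent. It therefore suffices to prove
$$\mathbb E\{\chi(\mathcal P)\mid\mathcal F\}\le C_0\rho\,n^2\varepsilon^2.\tag{B.3}$$

*Step 3: small boxes are rare.* Fix the shifts, and fix a grid box $B\subset\mathbb R^4$ with levels $\mathbf k=(k_1,\dots,k_4)$. Put $|\mathbf k|=\sum_jk_j$. Remove one coordinate of smallest level, and let $S$ be the set of remaining coordinates with positive level.

If $B\in\mathcal P$, then for each $j\in S$ the parent of the $j$th side of $B$ contains one of the observations $2,\dots,n$. There are at most $n^{|S|}$ ways to assign observations to the coordinates in $S$. Any three coordinates of $\Pi G$ have a bounded joint density. So, given $\mathcal F$, each assignment succeeds with probability at most $C_0\prod_{j\in S}2^{-k_j}/n$. This includes assignments that use one observation for several coordinates. Hence
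$$\mathbb P(B\in\mathcal P\mid\mathcal F,\text{shifts})\le C_02^{-3|\mathbf k|/4}.\tag{B.4}$$

*Step 4: averaging over the shifts.* Let $w_j=2^{-k_j}/n$ and $Q=\prod_j[0,w_j)$. Let $V$ be an independent uniform point of $Q$. Put $Y=\Pi G+\varepsilon\xi a-V$, and let $g$ be its density. Then
$$c_t(x+Q)=\operatorname{vol}(Q)\,g(x)\,\mathbb E\{H_t(\xi)\mid Y=x\}.$$
The corners of the grid boxes with levels $\mathbf k$ form a uniformly shifted lattice with cell $Q$. Therefore, by Lemma B.2,
$$\mathbb E_{\text{shifts}}\sum_{B\text{ with levels }\mathbf k}\frac{c_t(B)^2}{c_0(B)}=\mathbb E\big[\mathbb E\{H_t(\xi)\mid Y\}^2\big]\le C_0\varepsilon^2n^22^{|\mathbf k|/2}.$$
Combining this with (B.4) gives
$$\mathbb E\{\chi(\mathcal P)\mid\mathcal F\}\le C_0\varepsilon^2n^2\sum_{t\ge1}\rho^t\sum_{\mathbf k}2^{-|\mathbf k|/4},$$
which proves (B.3). □

**Lemma B.2** (Smoothing by a Box). Let $V$ be uniform on $\prod_{j=1}^4[0,w_j)$, with all $w_j\le1$, and independent of $(G,\xi)$. Let $Y=\Pi G+\varepsilon\xi a-V$. For every $t\ge1$,
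$$\mathbb E\big[\mathbb E\{H_t(\xi)\mid Y\}^2\big]\le C_0\varepsilon^2(w_1w_2w_3w_4)^{-1/2}.$$

*Proof.* Put $\omega_j=V_j(1-V_j/w_j)$ and $\vartheta_j=\omega_j/\sum_l\omega_l$. Since $\sum_j\vartheta_j=1$, we have $a=2(\vartheta-\Pi\vartheta)$.

With the other coordinates fixed in the interior, $\vartheta_j$ is smooth in $V_j$ and vanishes at both endpoints. We have $|\partial\omega_j/\partial V_j|\le1$. The inequality of arithmetic and geometric means then gives
$$|\operatorname{div}\vartheta|\le\frac{\sum_j(1-\vartheta_j)}{\sum_l\omega_l}=\frac3{\sum_l\omega_l}\le\prod_j\omega_j^{-1/4}.$$
Since $\mathbb E\omega_j^{-1/2}=\pi w_j^{-1/2}$, we get $\mathbb E(\operatorname{div}\vartheta)^2\le\pi^4\prod_jw_j^{-1/2}$.

Let $\psi$ be smooth with compact support. Integration by parts in $V$ and in $G$ gives, respectively,
$$\mathbb E\{\vartheta^{\mathrm T}\nabla\psi(Y)\mid\xi\}=\mathbb E\{(\operatorname{div}\vartheta)\psi(Y)\mid\xi\},\qquad\mathbb E\{\vartheta^{\mathrm T}\Pi\nabla\psi(Y)\mid\xi\}=\mathbb E\{(\vartheta^{\mathrm T}G)\psi(Y)\mid\xi\}.$$
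Let $\Gamma=2(\operatorname{div}\vartheta-\vartheta^{\mathrm T}G)$. It is independent of $\xi$, and $\mathbb E\Gamma^2\le C_0\prod_jw_j^{-1/2}$. Integration by parts in $\xi$ now gives
$$\mathbb E\{H_t(\xi)\psi(Y)\}=\frac\varepsilon{\sqrt t}\,\mathbb E\{H_{t-1}(\xi)\,a^{\mathrm T}\nabla\psi(Y)\}=\frac\varepsilon{\sqrt t}\,\mathbb E\{H_{t-1}(\xi)\,\Gamma\,\psi(Y)\}.$$
Thus $\mathbb E\{H_t(\xi)\mid Y\}=\varepsilon t^{-1/2}\,\mathbb E\{H_{t-1}(\xi)\Gamma\mid Y\}$. By Jensen's inequality and independence, its second moment is at most $\varepsilon^2\mathbb E\Gamma^2$. □

## C Mutual Information

*Proof of Theorem 4.1.* Suppose that $K_n=o(n^{5/2})$. We have
$$I(X)=-\frac12\sum_{j=2}^p\log\operatorname{Var}(Z_j\mid Z_1,\dots,Z_{j-1}).$$
Estimate each conditional variance by Algorithm 1, with $\lfloor n/10\rfloor$ in place of $n$. Fix $\delta$, and choose $L$ so that the failure probability in Theorem 3.4 is at most $\delta/p$. For all large $n$, every estimate has relative error at most $2\delta$ with probability at least $1-\delta$, uniformly over the class. Letting $\delta\to0$ slowly enough gives a uniformly consistent estimator.

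Conversely, suppose that $K_n\ge cn^{5/2}$ along a subsequence, for some $c>0$. Take the standardized versions of $P_0$ and $P_{1/2}$ with $\varepsilon^2=2/K_n$, padded with independent coordinates. For large $n$ in the subsequence, both belong to the class. Their mutual informations differ by $\frac12\log(4/3)$.

A uniformly consistent estimator would give a test between them with vanishing error for all transformations. By Lemma E.1, some rank-based test would also have vanishing error. But Lemma B.1 gives $\mathrm{KL}(R_{1/2}\|R_0)\le C_0/c^2$, which contradicts the Bretagnolle–Huber inequality. □

## D Concentration Inequalities

Besides the inequalities of Hoeffding and Bernstein, we use the following standard facts; see Boucheron et al. (2013). Each holds with probability at least $1-e^{-t}$.

- *Chi-square tails.* We have $\chi_k^2\le k+2\sqrt{kt}+2t$. Separately, $\chi_k^2\ge k-2\sqrt{kt}$.
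- *VC inequality.* Over a class of sets of VC dimension $\nu$, the empirical frequencies from $n$ samples are uniformly within $C_0\sqrt{(\nu+t)/n}$ of the probabilities.
- *Convex concentration.* If $x$ has independent entries in $[-R,R]$ and $F$ is convex and $\ell$-Lipschitz, then $F(x)\le\mathbb EF(x)+C_0R\ell\sqrt t$.

We also use the Dvoretzky–Kiefer–Wolfowitz inequality: an empirical distribution function is uniformly within $\sqrt{t/n}$ of the true one, with probability at least $1-2e^{-2t}$.

**Lemma D.1** (Bilinear Bernstein Bound). Let $\eta,\eta'\in\mathbb R^N$ be independent, each with independent centered entries bounded by $R$. Suppose that their variances satisfy $\sum_r\sigma_r^4\le V$ and $\sum_r\sigma_r'^4\le V$. Let $\|A\|\le1$, and let $1\le t\le N$ be an integer. With probability at least $1-4e^{-t}$,
$$|\eta^{\mathrm T}A\eta'|\le C_0\Big(\sqrt{Vt}+R^2t\sqrt{\log(eN/t)}\Big).$$

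*Proof.* Put $x=A\eta'$ and $\Delta=\operatorname{diag}(\sigma_r)$. The rows and columns of $A$ have norm at most one, so
$$\mathbb E\|\Delta x\|^2=\sum_{r,s}A_{rs}^2\sigma_r^2\sigma_s'^2\le\frac12\sum_{r,s}A_{rs}^2(\sigma_r^4+\sigma_s'^4)\le V.$$
The map $\eta'\mapsto\|\Delta A\eta'\|$ is convex and $R$-Lipschitz. Hence $\|\Delta x\|\le\sqrt V+C_0R^2\sqrt t$, except with probability $e^{-t}$.

Let $S$ be the sum of the $t$ largest values of $|x_r|$. It is the maximum of $2^t\binom Nt$ linear forms in $\eta'$, each with coefficient norm at most $\sqrt t$. By Hoeffding's inequality and a union bound, $S\le C_0Rt\sqrt{\log(eN/t)}$, except with probability $e^{-t}$.

Now condition on $\eta'$. The $t$ largest coordinates contribute at most $RS$ to $|\eta^{\mathrm T}x|$. The other coordinates have $|x_r|\le S/t$. By Bernstein's inequality they contribute at most $C_0(\sqrt t\,\|\Delta x\|+RS)$, except with probability $2e^{-t}$. Combining these bounds proves the lemma. □

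## E A Preliminary Lemma

**Lemma E.1** (Reduction to Ranks). Fix $n$, $\eta>0$ and a finite family of nonsingular $p\times p$ correlation matrices. Let $\widehat A$ be an estimator with finitely many possible values. There are continuous strictly increasing $f_1,\dots,f_p$ and a randomized function $\widetilde A$ of the ranks with the following property. For every $\Sigma$ in the family, the laws of $\widehat A$ and $\widetilde A$ under the model $(\Sigma,f)$ are within $\eta$ in total variation.

*Proof.* Take integers $x_1<\dots<x_{np}$ and an $n\times p$ rank matrix $R$. Form a data set with entries
$$x_{(j-1)n+R_{ij}}+V_{ij},\tag{E.1}$$
where the $V_{ij}$ are independent and uniform on $[0,1)$.

Color the set $\{x_1,\dots,x_{np}\}$ by the list, over all $R$, of the laws of $\widehat A$ on this data. Round these laws so that there are finitely many colors, and so that equal colors imply total variation distance at most $\eta/3$ for every $R$. By the infinite Ramsey theorem, there are integers $y_0<y_1<\cdots$ all of whose $np$-element subsets have the same color. Let $\widetilde A$ apply $\widehat A$ to the data (E.1), built from the observed ranks and the first $np$ of these integers.

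For a large integer $N$, define the strictly increasing functions
$$f_j(z)=y_{(j-1)N+\lfloor N\Phi(z)\rfloor}+N\Phi(z)-\lfloor N\Phi(z)\rfloor.$$
The density of $(\Phi(Z_1),\dots,\Phi(Z_p))$ is integrable. Its averages over cubes of side $1/N$ therefore converge to it in $L^1$. So, up to a total variation error that vanishes as $N\to\infty$, the fractional parts of the $N\Phi(Z_{ij})$ are independent uniforms, independent of the integer parts. The probability that two integer parts in the same column coincide also tends to zero.

Apart from these errors, the transformed data have the form (E.1), with the true ranks and some $np$-element subset of the $y$'s. Choose $N$ so that the errors total at most $\eta/3$ for every $\Sigma$ in the family. Finally, interpolate each $f_j$ linearly on a short interval to the left of each of its finitely many jumps. This makes it continuous, keeps it strictly increasing, and changes the data with probability at most $\eta/3$. □
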